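# A Short Proof That Online Reinforcement Learning Needs No Burn-In

Claude

*Autonomous unpublished manuscript*

**Abstract.** A basic question about online reinforcement learning (RL) is how many episodes an algorithm needs before its regret becomes minimax optimal. For finite-horizon inhomogeneous Markov decision processes, Zhang, Chen, Lee and Du showed that no such burn-in is needed: up to logarithmic factors, regret
$$\min\big\{\sqrt{SAH^3K},\,HK\big\}$$
is achievable for every number of episodes $K$, where $S$, $A$ and $H$ are the number of states, the number of actions and the horizon. Their proof solves a system of inequalities among nine random sums, several of which measure variances.

We give a short proof in which no variance appears. The idea is to trap the learner's value estimate between a risk-averse value of the optimal policy and a risk-seeking value of the policy being played. Both comparisons follow from one exact identity for exponential moments, and Hoeffding's lemma closes the gap. The factor $\log^5$ under the square root improves to $\log^2$. A brief supplement gives the same improvement for the original algorithm.

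## 1 Introduction

In online RL, a learner gathers its own data by acting in an unknown environment, and it pays for every suboptimal decision it makes along the way. We study the standard tabular model: a time-inhomogeneous Markov decision process (MDP) with $S$ states, $A$ actions and horizon $H$, played for $K$ episodes. The minimax regret of this problem is now known up to logarithmic factors for all $K$. The purpose of this paper is to make that fact easy to verify.

### 1.1 Prior art: an optimal bound with a long proof

**Minimax lower bound.** In the worst case, every algorithm suffers regret of order $\min\{\sqrt{SAH^3K},HK\}$ (Jin et al., 2018; Domingues et al., 2021).

**Upper bounds and burn-in cost.** Azar et al. (2017) matched this rate for large $K$. Ignoring logarithmic factors, later work lowered the required number of episodes to $\min\{S^3AH,\,SAH^5\}$ (Zhang et al., 2021; Ménard et al., 2021). Zhang, Chen, Lee and Du (2023), henceforth ZCLD, removed the requirement. Their Theorem 1 gives, for all $K\ge1$ and $0<\delta<1$, an algorithm that with probability at least $1-\delta$ satisfies
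$$\mathsf{Regret}(K)\lesssim\min\Big\{\sqrt{SAH^3K\log^5\tfrac{SAHK}{\delta}},\ HK\Big\}.\tag{1}$$

**Where the length comes from.** ZCLD handle the dependence between estimated transitions and estimated values by a union bound over update schedules, which they call profiles. This idea is short. Most of their proof is spent on variances. The Bernstein bounds involve true and empirical variances of the estimated values. Bounding these creates errors in the squared values, and those errors are in turn bounded by the variances.

### 1.2 Main contributions

We prove (1) under the same assumptions, with fewer logarithmic factors.

**Theorem 1.** *Let $K\ge1$ and $0<\delta<1$, and put $J=1+\lceil\log_2K\rceil$. With probability at least $1-\delta$, Algorithm 1 satisfies*
$$\mathsf{Regret}(K)\le\min\Big\{120\sqrt{SAH^3K\,J\log\tfrac{3SAHJ}{\delta}},\ HK\Big\}.$$

This implies (1). Indeed, the regret vanishes if $A=1$. Otherwise $\log(SAHK/\delta)\ge\log2$, and both $J$ and $\log(3SAHJ/\delta)$ are $O(\log(SAHK/\delta))$.

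The complete proof is in Sections 4.2, 4.3 and 5. The only inequalities it imports are Markov's inequality and Hoeffding's lemma. The table compares it with the original.

| Task | ZCLD | This paper |
|---|---|---|
| Bound the estimate from below | Empirical Bernstein inequality and monotonicity of the bonus | Markov's inequality |
| Add up errors over the horizon | Nine coupled sums and repeated use of Freedman's inequality | One telescoping sum |
| Decouple samples from estimates | Lattice-path count, then uniform Freedman bounds for the values and their squares | Expectation of one product, summed over permutations |

Algorithm 1 has a simpler bonus than the $\mathtt{MVP}$ algorithm analyzed by ZCLD. The method does not depend on this change: Theorem 5 establishes (1), with $\log^2$ in place of $\log^5$, for their algorithm as well.

### 1.3 Related works

**Ideas that we borrow.** From ZCLD we take the disjoint doubling batches, and the idea of fixing the update schedule, conditioning on later steps and taking a union bound over schedules. Lemma 3 is a compact form of that idea. Doubling updates go back to Jaksch et al. (2010), and the union bound resembles description-length arguments in adaptive data analysis (Dwork et al., 2015).

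We take the bonus proportional to $1/n$, and the observation that approximate optimism suffices, from Lee and Oh (2025). Their analysis uses variances and Freedman's inequality, and it leaves a term quadratic in $S$.

**Exponential utilities.** The exponential Bellman equation comes from risk-sensitive control (Howard and Matheson, 1972). Fei et al. (2021) use it to learn risk-sensitive objectives, and O'Donoghue (2018) uses a risk-seeking utility for Bayesian exploration. Here the objective and the empirical backup are risk-neutral, and exponential utilities enter only in the analysis. Our contribution is the two-sided comparison that lets them replace the entire variance analysis.

**Recent developments.** The monograph of Chen et al. (2026) presents the guarantee for $\mathtt{MVP}$, and Chen and Zhang (2026) adapt the profile argument, with Freedman's inequality, to multiple rewards. Zamir et al. (2026) remove all logarithms from the leading term of the expected regret, with an additive term $H^3S^2A\log^2K$. We know of no earlier proof of (1) that avoids the variance analysis.

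### 1.4 Notation

We write $[u]_+=\max\{u,0\}$. The symbol $\log$ denotes the natural logarithm, and $\lesssim$ hides a universal constant.

## 2 Problem formulation

**The model.** Let $\mathcal S$ be the state space. A *triple* $x=(s,a,h)$ consists of a state, an action and a step $h\in\{1,\dots,H\}$. Playing $a$ in $s$ at step $h$ produces a reward and a next state $(r,s')\in[0,H]\times\mathcal S$. This pair is drawn from an unknown law $P_x$, independently of the past. ZCLD also take $r$ and $s'$ to be independent of each other, which we need only in Section 6. Each episode starts from a fresh draw of an unknown initial distribution. Our assumption on the rewards is theirs.

**Assumption 1.** The total reward of every possible trajectory is at most $H$.

Call $(s,h)$ *reachable* if some policy has $s_h=s$ with positive probability. Rewards are nonnegative, so the reward collected from a reachable pair onward lies in $[0,H]$ under every policy. Any action taken at a reachable pair leads almost surely to a reachable pair.

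**Values and regret.** The value of a policy $\pi$ is $V_h^\pi(s)=\mathbb E_\pi[\sum_{j\ge h}r_j\mid s_h=s]$. Fix a deterministic optimal policy $\pi^\star$, with value $V^\star$. In episode $k$ the learner chooses a policy $\pi^k$ based on earlier episodes and visits states $s_1^k,\dots,s_H^k$. Its regret is
$$\mathsf{Regret}(K)=\sum_{k=1}^K\big(V_1^\star(s_1^k)-V_1^{\pi^k}(s_1^k)\big)\le HK.$$

## 3 A model-based algorithm with a count-based bonus

The algorithm uses the parameters
$$M=SAHJ,\qquad L=\log\frac{3M}{\delta}\ge1,\qquad\lambda=\frac1H\sqrt{\frac{ML}{K}}.$$

**Batches.** Number the visits to each triple $x$ in order. For $0\le j<J$, the *batch* $(x,j)$ consists of the samples from the visits numbered $i$ with $2^{j-1}<i\le2^j$. The batch sizes are thus $1,1,2,4,\dots$, and there are $M$ batches in all. For a batch $b$ with samples $(r_i,s_i')_{i\le n_b}$ and a vector $v\in\mathbb R^{\mathcal S}$, define the empirical backup
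$$\widehat T_bv=\frac1{n_b}\sum_{i=1}^{n_b}\big(r_i+v(s_i')\big).$$

**Planning.** Given a set $\mathcal C$ of batches, put $V_{H+1}^{\mathcal C}=0$. For $h=H,\dots,1$ and $x=(s,a,h)$, put
$$Q^{\mathcal C}(x)=\min\Big\{H,\ \widehat T_bV_{h+1}^{\mathcal C}+\frac{L}{\lambda n_b}\Big\},\qquad V_h^{\mathcal C}(s)=\max_aQ^{\mathcal C}(s,a,h),\tag{2}$$
where $b$ is the last batch of $x$ that belongs to $\mathcal C$. If there is no such batch, put $Q^{\mathcal C}(x)=H$. All these values lie in $[0,H]$.

> **Algorithm 1.** For $k=1,\dots,K$:
> 1. Let $\mathcal C^k$ be the set of batches completed before episode $k$.
> 2. Compute $Q^k=Q^{\mathcal C^k}$ and $V^k=V^{\mathcal C^k}$ by (2).
> 3. Play for one episode a policy $\pi^k$ that is greedy with respect to $Q^k$.

A visit to $x$ in episode $k$ *uses* the last batch of $x$ in $\mathcal C^k$. An episode visits $x$ at most once, so a visit that uses $(x,j)$ contributes its sample to $(x,j+1)$. Hence
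$$\text{each batch }b\text{ is used by at most }2n_b\text{ visits.}\tag{3}$$
The only visits that use no batch are first visits, and there are at most $SAH$ of them.

## 4 Key technical ideas

### 4.1 Two obstacles

The usual analysis compares $\widehat T_bV_{h+1}^k$ with the true mean backup of $V^k_{h+1}$, and it meets two obstacles. First, the errors must be added over $H$ steps without losing a factor $\sqrt H$. This is normally done through the law of total variance. Second, $V_{h+1}^k$ depends on the samples in $b$, because those samples affect where the learner goes. Lemma 2 deals with the first obstacle and Lemma 3 with the second.

Throughout, we draw the samples of all $M$ batches independently in advance, and let the $i$-th visit to $x$ reveal the $i$-th sample of $x$. This standard coupling does not change the law of the interaction (Lattimore and Szepesvári, 2020, Section 4.6). It defines $V^{\mathcal C}$ for every set $\mathcal C$, whether or not the algorithm encounters that set. For fixed $\mathcal C$, the vector $V_{h+1}^{\mathcal C}$ is a function of the batches at steps later than $h$.

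### 4.2 Exponential moments in place of variances

For $\theta\ne0$, define the *exponential backup*
$$T_x^\theta v=\frac1\theta\log\mathbb E_{(r,s')\sim P_x}\,e^{\theta(r+v(s'))}.$$
It is risk-seeking for $\theta>0$ and risk-averse for $\theta<0$. The samples in a batch $b$ of $x$ are i.i.d., so every fixed $v$ satisfies
$$\mathbb E\exp\Big(\theta n_b\big(\widehat T_bv-T_x^\theta v\big)\Big)=1.\tag{4}$$
Thus $\widehat T_bv$ lies between $T_x^{-\lambda}v$ and $T_x^\lambda v$ up to errors of order $1/(\lambda n_b)$, whatever the variance of $v$.

Exponential backups compose along a trajectory. We can therefore return to ordinary expectations once per episode, instead of once per step. For this we use Hoeffding's lemma (Hoeffding, 1963): if $R\in[0,H]$ and $\theta\in\mathbb R$, then
$$\log\mathbb Ee^{\theta R}\le\theta\,\mathbb ER+\theta^2H^2/8.\tag{5}$$

**Lemma 2 (One episode).** *Let $0<\lambda\le1/H$. Fix a deterministic policy $\pi$ and vectors $V_1,\dots,V_H\in[0,H]^{\mathcal S}$, and let $V_{H+1}=0$. Define the surplus*
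$$\Delta_h(s)=\big[V_h(s)-T^\lambda_{(s,\pi_h(s),h)}V_{h+1}\big]_+\in[0,H].$$
*Then for every possible initial state $s_1$,*
$$V_1(s_1)\le V_1^\pi(s_1)+\frac{\lambda H^2}{8}+e^2\,\mathbb E_\pi\sum_{h=1}^H\Delta_h(s_h).$$

*Proof.* Run $\pi$ from $s_1$ and let $R$ be the total reward. Put
$$Y_h=\exp\big(\lambda(r_1+\dots+r_{h-1}+V_h(s_h))\big),$$
so that $Y_h\le e^{2\lambda H}\le e^2$. By the definitions of $T^\lambda$ and $\Delta_h$,
$$\mathbb E_\pi[Y_{h+1}\mid\text{history up to }s_h]\ge Y_he^{-\lambda\Delta_h(s_h)}\ge Y_h-e^2\lambda\Delta_h(s_h).$$
Taking expectations and summing over $h$ gives
$$e^{\lambda V_1(s_1)}\le\mathbb E_\pi e^{\lambda R}+e^2\lambda\,\mathbb E_\pi\sum_h\Delta_h(s_h).$$
Now take logarithms, using $\log(u+w)\le\log u+w$ for $u\ge1$ and $w\ge0$. Apply (5) and divide by $\lambda$. ∎

### 4.3 Decoupling by a sum over permutations

The sets $\mathcal C^1\subseteq\dots\subseteq\mathcal C^K$ are initial segments of one ordering of the $M$ batches. A union bound over all orderings costs $\log M!$, which is at most $\log M$ per batch.

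**Lemma 3 (Decoupling).** *For each batch $b$ and each set $\mathcal C$ of batches, let $Z_b(\mathcal C)$ be a function of the samples in $b$ and in the batches at later steps than $b$. Suppose that*
$$\mathbb E\big[e^{Z_b(\mathcal C)}\mid\text{batches at later steps than }b\big]\le1.$$
*Then with probability at least $1-\delta/3$, all increasing sequences $\mathcal C^1\subseteq\dots\subseteq\mathcal C^K$ simultaneously satisfy*
$$\sum_b\max_k\,[Z_b(\mathcal C^k)]_+\le2ML.$$

*Proof.* Fix an ordering $\sigma$ of the batches. Let $\sigma_t$ be the set of its first $t$ elements, and put
$$F_b^\sigma=1+\sum_{t=0}^Me^{Z_b(\sigma_t)}.$$
Condition on the batches at steps later than $h$. This fixes the factors $F_b^\sigma$ of those steps. The factors of step $h$ become independent, each with mean at most $M+2\le3M$. Integrating out step $1$, then step $2$, and so on, we obtain $\mathbb E\prod_bF_b^\sigma\le(3M)^M$.

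By Markov's inequality and a union bound over the $M!\le M^M$ orderings,
$$\mathbb P\Big(\exists\sigma:\ \prod_bF_b^\sigma>e^{2ML}\Big)\le(3M^2)^M\Big(\frac{\delta}{3M}\Big)^{2M}=\Big(\frac{\delta^2}{3}\Big)^M\le\frac\delta3.$$
Any increasing sequence consists of initial segments of some $\sigma$. For that $\sigma$ we have $\max_k[Z_b(\mathcal C^k)]_+\le\log F_b^\sigma$ for every $b$, and summing over $b$ finishes the proof. ∎

## 5 Proof of Theorem 1

We must show that $\mathsf{Regret}(K)\le120H\sqrt{MLK}$. If $K\le ML$, this follows from $\mathsf{Regret}(K)\le HK$. We may therefore assume $K>ML$, so that $\lambda\le1/H$.

**Step 1: approximate optimism.**

**Lemma 4.** *With probability at least $1-\delta/3$, we have $V_1^k(s_1^k)\ge V_1^\star(s_1^k)-\lambda H^2/8$ for all $k$.*

*Proof.* Consider the risk-averse value of the optimal policy,
$$W_h(s)=-\frac1\lambda\log\mathbb E_{\pi^\star}\Big[e^{-\lambda(r_h+\dots+r_H)}\,\Big|\,s_h=s\Big],\qquad W_{H+1}=0.$$
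By the Markov property, $W_h(s)=T_x^{-\lambda}W_{h+1}$ for $x=(s,\pi_h^\star(s),h)$.

The vectors $W_h$ are deterministic, so we may apply (4) with $\theta=-\lambda$, followed by Markov's inequality and a union bound. With probability at least $1-Me^{-L}=1-\delta/3$, every batch $b$ of every triple $x=(s,a,h)$ then satisfies
$$\widehat T_bW_{h+1}+\frac{L}{\lambda n_b}\ge T_x^{-\lambda}W_{h+1}.$$

On this event we show by backward induction on $h$ that $V_h^k(s)\ge W_h(s)$ at all reachable pairs. Let $x=(s,\pi_h^\star(s),h)$, so that $V^k_h(s)\ge Q^k(x)$. If $Q^k(x)=H$, the claim holds because $W_h(s)\le H$. Otherwise, for some batch $b$ of $x$,
$$Q^k(x)=\widehat T_bV_{h+1}^k+\frac{L}{\lambda n_b}\ge\widehat T_bW_{h+1}+\frac{L}{\lambda n_b}\ge W_h(s).$$
Finally, (5) with $\theta=-\lambda$ gives $W_1(s_1^k)\ge V_1^\star(s_1^k)-\lambda H^2/8$. ∎

**Step 2: from regret to surplus.** Let $\Delta_h^k$ be the surplus of Lemma 2 for $V^k$ and $\pi^k$, and put
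$$X_k=\sum_{h=1}^H\Delta_h^k(s_h^k)\in[0,H^2].$$
Let $\overline X_k$ be the expectation of $X_k$ given the observations from earlier episodes and $s_1^k$. These observations determine $V^k$ and $\pi^k$. On the event of Lemma 4, Lemma 2 therefore yields
$$\mathsf{Regret}(K)\le\frac{K\lambda H^2}{4}+e^2\sum_k\overline X_k.$$

Since $e^{-u}\le1-u/2$ on $[0,1]$, the conditional mean of $e^{-X_k/H^2}$ is at most $e^{-\overline X_k/(2H^2)}$. By the tower property,
$$\mathbb E\exp\Big(H^{-2}\sum_k\big(\overline X_k/2-X_k\big)\Big)\le1.$$
Markov's inequality now gives $\sum_k\overline X_k\le2\sum_kX_k+2H^2L$ with probability at least $1-\delta/3$. Hence, with probability at least $1-2\delta/3$,
$$\mathsf{Regret}(K)\le\frac{K\lambda H^2}{4}+2e^2\Big(\sum_kX_k+H^2L\Big).\tag{6}$$

**Step 3: bounding the total surplus.** For a batch $b$ of $x=(s,a,h)$, define
$$Z_b(\mathcal C)=\lambda n_b\big(\widehat T_bV_{h+1}^{\mathcal C}-T_x^\lambda V_{h+1}^{\mathcal C}\big).$$
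For fixed $\mathcal C$, conditioning on the batches at later steps fixes $V_{h+1}^{\mathcal C}$. So (4) with $\theta=\lambda$ verifies the hypothesis of Lemma 3.

Suppose the visit at step $h$ of episode $k$ uses batch $b$. Since $\pi^k$ is greedy, (2) gives $V_h^k(s_h^k)\le\widehat T_bV_{h+1}^k+L/(\lambda n_b)$. Therefore
$$\Delta_h^k(s_h^k)\le\frac{L+[Z_b(\mathcal C^k)]_+}{\lambda n_b}.\tag{7}$$
Each first visit has surplus at most $H$. By (3) and Lemma 3, with probability at least $1-\delta/3$,
$$\sum_kX_k\le SAH^2+\frac2\lambda\sum_b\Big(L+\max_k[Z_b(\mathcal C^k)]_+\Big)\le SAH^2+\frac{6ML}{\lambda}.\tag{8}$$

**Step 4: conclusion.** Since $H\le1/\lambda$ and $L\ge 1$, both $SAH^2$ and $H^2L$ are at most $ML/\lambda$. Substituting (8) into (6) shows that, with probability at least $1-\delta$,
$$\mathsf{Regret}(K)\le\frac{K\lambda H^2}{4}+\frac{16e^2ML}{\lambda}=\Big(\frac14+16e^2\Big)H\sqrt{MLK}\le120H\sqrt{MLK}.$$
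This proves Theorem 1. ∎

## 6 Extension: the original algorithm

The $\mathtt{MVP}$ algorithm of ZCLD (their Algorithm 1) has the same batches and planning step as ours. It differs only in the bonus, replacing $L/(\lambda n_b)$ in (2) by $\beta_b(V_{h+1}^{\mathcal C})$, where
$$\beta_b(v)=\big(c_1\,\mathrm{sd}_b(v)+c_2\,\mathrm{sd}_b(r)\big)\sqrt{\frac{\iota}{n_b}}+\frac{c_3H\iota}{n_b},\qquad\iota=\log\frac{200SAH^2K^2}{\delta}.$$
The constants are $c_1=460/9$, $c_2=2\sqrt2$ and $c_3=544/9$. The quantities $\mathrm{sd}_b(v)$ and $\mathrm{sd}_b(r)$ are the standard deviations of $v(s')$ and $r$ under the empirical distribution of $b$.

**Theorem 5.** *Suppose, as in ZCLD, that $r$ and $s'$ are independent under each $P_x$. For all $K\ge1$ and $0<\delta<1$, with probability at least $1-\delta$, $\mathtt{MVP}$ satisfies*
$$\mathsf{Regret}(K)\lesssim\min\big\{\sqrt{SAH^3K\,J\iota},\ HK\big\}.$$

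Lemmas 2 and 3 apply unchanged, and $\lambda$ is now a parameter of the analysis only. Appendix A supplies replacements for Lemma 4 and (7), the two places where the form of the bonus was used.

## 7 Discussion

The burn-in-free regret bound rests on two facts. Exponential backups compose over an episode, and the order in which batches are completed carries only logarithmically many bits per batch. The second fact is the insight of ZCLD. Once it is combined with the first, no variance analysis is needed.

We have not reproved the value-, cost- and variance-dependent extensions of ZCLD. Our argument also relies on time-inhomogeneity, since Lemma 3 needs independent samples at different steps. Removing the burn-in for time-homogeneous MDPs is a separate problem; see Zhou et al. (2026).

## Appendix A: Proof of Theorem 5

Since $J\le K$, we have $M\le SAHK$ and $L\le\iota$. As before, we may assume $K>M\iota$. Set
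$$\lambda=\frac1H\sqrt{\frac{M\iota}{K}}\le\frac1H,$$
and let $Q^{\mathcal C}$ and $V^{\mathcal C}$ denote the values computed with the bonus $\beta_b$.

**Replacing Lemma 4.** We use the empirical Bernstein inequality (Maurer and Pontil, 2009, Theorem 4). Take $n\ge2$ i.i.d. copies of $Y\in[0,H]$, with empirical mean $\overline Y$ and empirical standard deviation $\mathrm{sd}$ (both normalized by $1/n$). Then with probability at least $1-2e^{-\iota}$,
$$\mathbb EY-\overline Y\le\mathrm{sd}\sqrt{\frac{2\iota}{n-1}}+\frac{7H\iota}{3(n-1)}\le2\,\mathrm{sd}\sqrt{\frac\iota n}+\frac{5H\iota}{n}.$$
The final bound holds trivially for $n=1$. Apply it to $r$ and to $V_{h+1}^\star(s')$ in every batch at a reachable pair $(s,h)$. The total failure probability is at most $4Me^{-\iota}\le\delta/3$.

On this event we prove $V^k_h\ge V^\star_h$ at reachable pairs by backward induction. The argument is a form of the monotonicity principle of Zhang et al. (2021). Let $x=(s,\pi^\star_h(s),h)$. If $Q^k(x)=H$ there is nothing to prove, so let $b$ be the batch that defines $Q^k(x)$.

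By induction, $D=V_{h+1}^k-V_{h+1}^\star$ lies in $[0,H]$ on the next states in $b$. Let $\overline D$ be its empirical mean there. Then $\mathrm{sd}_b(D)^2\le H\overline D$, so the triangle inequality and AM–GM give
$$2\,\mathrm{sd}_b(V_{h+1}^\star)\sqrt{\frac{\iota}{n_b}}\le2\,\mathrm{sd}_b(V_{h+1}^k)\sqrt{\frac{\iota}{n_b}}+\overline D+\frac{H\iota}{n_b}.$$
Add the two Bernstein bounds and use $\widehat T_bV_{h+1}^\star+\overline D=\widehat T_bV_{h+1}^k$ to get
$$V_h^\star(s)\le\widehat T_bV_{h+1}^k+2\big(\mathrm{sd}_b(V_{h+1}^k)+\mathrm{sd}_b(r)\big)\sqrt{\frac{\iota}{n_b}}+\frac{11H\iota}{n_b}\le Q^k(x).$$
This completes the induction. Step 2 of Section 5 now gives (6) as before.

**Replacing (7).** Put $\theta=\lambda/8$ and $c_4=2c_1^2+2c_2^2+c_3$. By AM–GM and $H\le1/\lambda$,
$$\beta_b(v)\le\theta\,\mathrm{sd}_b(v)^2+\theta\,\mathrm{sd}_b(r)^2+\frac{c_4\iota}{\lambda n_b}.$$
For a batch $b$ of $x=(s,a,h)$, write $v=V_{h+1}^{\mathcal C}$ and define
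$$Z_b(\mathcal C)=\theta n_b\big(\widehat T_bv+\theta\,\mathrm{sd}_b(v)^2+\theta\,\mathrm{sd}_b(r)^2-T_x^\lambda v\big).$$
A visit that uses $b$ then satisfies
$$\Delta_h^k(s_h^k)\le\frac{c_4\iota+8[Z_b(\mathcal C^k)]_+}{\lambda n_b}.\tag{9}$$

It remains to check the hypothesis of Lemma 3. Any centered random variable $U$ with $|U|\le H$ satisfies
$$\log\mathbb Ee^{\theta U+\theta^2U^2}\le2\theta^2\,\mathbb EU^2=\frac{\lambda^2\,\mathbb EU^2}{32}\le\frac18\log\mathbb Ee^{\lambda U}.\tag{10}$$
The first inequality uses $e^{u+u^2}\le1+u+2u^2$ for $|u|\le1/8$. The last uses $e^u\ge1+u+u^2/3$ for $u\ge-1$, together with $\log(1+z)\ge3z/4$ for $0\le z\le1/3$.

Condition on the batches at later steps, which fixes $v$. Let $U=r-\mathbb Er$ and $U'=v(s')-\mathbb Ev(s')$, and let $U_i,U_i'$ be their values on the samples of $b$. Since $U$ and $U'$ are independent,
$$T_x^\lambda v=\mathbb E[r+v(s')]+\frac1\lambda\log\mathbb Ee^{\lambda U}+\frac1\lambda\log\mathbb Ee^{\lambda U'}.$$
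An empirical variance is at most the empirical second moment about the true mean. Hence
$$Z_b(\mathcal C)\le\sum_{i=1}^{n_b}\Big(\theta U_i+\theta^2U_i^2-\tfrac18\log\mathbb Ee^{\lambda U}\Big)+\sum_{i=1}^{n_b}\Big(\theta U_i'+\theta^2U_i'^2-\tfrac18\log\mathbb Ee^{\lambda U'}\Big).$$
The $2n_b$ summands are independent, and by (10) the exponential of each has mean at most one. So Lemma 3 applies.

**Conclusion.** By (3), (9) and Lemma 3, with probability at least $1-\delta/3$,
$$\sum_kX_k\le SAH^2+\frac{2(c_4M\iota+16ML)}{\lambda}\lesssim\frac{M\iota}{\lambda}.$$
Substituting into (6) gives, with probability at least $1-\delta$,
$$\mathsf{Regret}(K)\lesssim K\lambda H^2+\frac{M\iota}{\lambda}=2H\sqrt{M\iota K}.\qquad∎$$

## References

- Azar, M. G., Osband, I., and Munos, R. (2017). Minimax regret bounds for reinforcement learning. *ICML*.
- Chen, Y., Chi, Y., Fan, J., Li, G., Wei, Y., and Yan, Y. (2026). Statistical foundations of reinforcement learning: A non-asymptotic perspective. arXiv:2610.41903.
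- Chen, Z. and Zhang, Z. (2026). Optimal multi-reward reinforcement learning. arXiv:2609.36486.
- Domingues, O. D., Ménard, P., Kaufmann, E., and Valko, M. (2021). Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. *ALT*.
- Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O., and Roth, A. (2015). Generalization in adaptive data analysis and holdout reuse. *NeurIPS*.
- Fei, Y., Yang, Z., Chen, Y., and Wang, Z. (2021). Exponential Bellman equation and improved regret bounds for risk-sensitive reinforcement learning. arXiv:2111.03947.
- Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30.
- Howard, R. A. and Matheson, J. E. (1972). Risk-sensitive Markov decision processes. *Management Science*, 18:356–369.
- Jaksch, T., Ortner, R., and Auer, P. (2010). Near-optimal regret bounds for reinforcement learning. *JMLR*, 11:1563–1600.
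- Jin, C., Allen-Zhu, Z., Bubeck, S., and Jordan, M. I. (2018). Is Q-learning provably efficient? *NeurIPS*.
- Lattimore, T. and Szepesvári, C. (2020). *Bandit Algorithms*. Cambridge University Press.
- Lee, H. and Oh, M. (2025). Minimax optimal reinforcement learning with quasi-optimism. *ICLR*. arXiv:2503.00810.
- Maurer, A. and Pontil, M. (2009). Empirical Bernstein bounds and sample variance penalization. *COLT*.
- Ménard, P., Domingues, O. D., Shang, X., and Valko, M. (2021). UCB momentum Q-learning: Correcting the bias without forgetting. *ICML*.
- O'Donoghue, B. (2018). Variational Bayesian reinforcement learning with regret bounds. arXiv:1807.09647.
- Zamir, G., Boone, V., Zurek, M., and Chen, Y. (2026). Closing the log gap: Minimax-optimal regret for episodic RL. arXiv:2610.40165.
- Zhang, Z., Chen, Y., Lee, J. D., and Du, S. S. (2023). Settling the sample complexity of online reinforcement learning. arXiv preprint, July 2023, revised April 2025. Extended abstract in *COLT* 2024.
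- Zhang, Z., Ji, X., and Du, S. S. (2021). Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. *COLT*.
- Zhou, R., Zhang, Z., Fazel, M., and Du, S. S. (2026). Asymptotically optimal regret for reinforcement learning without horizon dependence. arXiv:2607.19854.
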